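# The Exact Cost of Partial Participation in Federated Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) achieves linear speedup in the number of active devices. When only $K$ of $N$ heterogeneous devices are sampled in each round, however, existing guarantees need a number of communication rounds proportional to the number $T$ of local steps. We show that this cost is caused by unbiased averaging and can be removed. If the server slightly favors the sampled devices that have received less weight so far, then $O(\sqrt{(K+N/K)T})$ rounds suffice on smooth strongly convex problems, for every $K\ge2$. The sampling and the local updates are unchanged, and no past updates are stored. Our bound holds for the last iterate, has no logarithmic factors, and does not assume bounded gradients. Up to an exponentially small term, we match it in all parameters by a lower bound that allows arbitrary averaging weights, arbitrary device selection, and time-varying learning rates. We also give the corresponding results for convex objectives.

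## 1 Introduction

Federated learning fits one model to data that stay on many devices. Its standard algorithm, FedAvg (McMahan et al., 2017), runs for $R$ rounds. In each round, $K$ of the $N$ devices take $E$ stochastic gradient steps, and a server averages the results. We write $T=RE$. Two features make the analysis difficult:

1) **Data heterogeneity:** the local objectives have different minimizers, so the local models drift apart.

2) **System heterogeneity:** only some devices are active in a round, so the average is pulled toward their data.

Qu et al. (2023, Theorem 1) treat both. Consider equally weighted, $L$-smooth, $\mu$-strongly convex objectives whose stochastic gradients have variance at most $\sigma^2$ and second moment at most $G^2$. With $\kappa=L/\mu$, they bound the expected optimality gap of the last iterate by

$$
O\left(\frac{\kappa\sigma^2}{\mu NT}+\frac{\kappa G^2}{\mu KR}+\frac{\kappa^2G^2}{\mu R^2}\right).\tag{1}
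$$

The middle term comes from sampling the devices, and more local work per round does not reduce it. The linear speedup rate $O(1/KT)$ therefore needs order $T$ rounds, against $O(\sqrt{NT})$ under full participation. Qu et al. argue that this is unavoidable for their schemes, which pair random sampling with unbiased averaging weights.

Is the loss due to the sampling or to the weights? What is the best rate that FedAvg can attain with $K$ devices per round? We answer both questions.

| Result | Noise | Participation | Drift | Rounds for linear speedup |
|---|---|---|---|---|
| Qu et al. (2023), last iterate | $\frac{\kappa\sigma^2}{\mu NT}$ | $\frac{\kappa G^2}{\mu KR}$ | $\frac{\kappa^2G^2}{\mu R^2}$ | $T$ |
| Karimireddy et al. (2020), averaged iterate, server learning rate, up to logarithms | $\frac{\sigma^2}{\mu KT}$ | $\frac{\zeta^2}{\mu KR}$ | $\frac{\kappa\zeta^2}{\mu R^2}$ | $T$ |
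| **Theorem 1**, last iterate | $\frac{\sigma^2}{\mu KT}$ | $\min\{\frac{\zeta^2}{\mu KR},\frac{\kappa N\zeta^2}{\mu K^2R^2}\}$ | $\frac{\kappa(\zeta^2+\sigma^2/E)}{\mu R^2}$ | $\sqrt{(K+N/K)T}$ |
| **Theorem 3**, lower bound | matches | matches | matches | matches |

*Table 1: Error terms for strongly convex objectives with $2\le K\le N/2$, without exponentially small terms. Here $\zeta^2$ is the mean squared norm of the local gradients at the optimum.*

### 1.1 Our Contributions

First, we remove the leading sampling term from (1). With averaging weights computed from one scalar counter per device, it becomes $O(1/R^2)$. The number of rounds needed for linear speedup falls from order $T$ to order $T^{1/2}$ for strongly convex objectives, and to order $T^{3/4}$ for convex objectives.

Second, we sharpen (1) even for the standard weights. We drop the bounded gradient assumption and gain a factor $\kappa$, apart from an exponentially small term. The guarantee still concerns the last iterate and has no logarithmic loss.

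Third, we prove a matching lower bound. To our knowledge, this is the first tight characterization of FedAvg under partial participation. It also shows that a server that chooses its devices gains at most a constant factor, in the worst case, over one that receives a random sample.

### 1.2 Connections with Distributed and Stochastic Optimization

Under full participation, the upper bounds of Khaled et al. (2020) and Koloskova et al. (2020) are complemented by the constant learning rate lower bounds of Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024). Patel et al. (2026) refine these under an additional second-order assumption. Under random sampling, the best convex bounds for FedAvg that we know are those of Karimireddy et al. (2020). They retain a leading sampling term, as does the recent nonconvex analysis of Wang et al. (2026).

That term has been removed before in three ways, each of which changes the protocol.

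- SCAFFOLD (Karimireddy et al., 2020) and FedVARP (Jhunjhunwala et al., 2022) store a model-sized vector for each device. Such methods can converge faster than FedAvg, and our lower bound does not apply to them.
- Malinovsky et al. (2023) require each device to participate exactly once per epoch. Their bound on the squared distance to the optimum has the same factor $N/K^2$ as ours. See also Wang and Ji (2022) and Cho et al. (2023). We need no control over participation.
- FedAWE (Xiang et al., 2024) is the closest in spirit. It equalizes the devices' cumulative contributions by multiplying each update by the time since the device was last active. This moves heterogeneity into a higher-order term of a nonconvex bound. It extrapolates updates and keeps a separate model on each device. At participation rate $K/N$, its stated bounds give that term a factor of order $(N/K)^{10}$. Our weights form a convex combination, our devices keep no state, and the corresponding factor is $1+N/K^2$.

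Wang and Ji (2024) also use history-dependent weights, in order to estimate unknown participation rates.

Our proofs borrow several tools. The weight rule is a fractional version of two-choice load balancing, which we analyze with the exponential potential of Peres et al. (2015). Shifting iterates by gradients at the optimum comes from the study of random reshuffling (Mishchenko et al., 2020). Our schedule combines the doubling stages of Hazan and Kale (2014) with the halving stages of Jain et al. (2019). Comparing an iterate with an earlier one follows Shamir and Zhang (2013). For last-iterate bounds on serial smooth SGD, see Liu and Zhou (2024), Attia et al. (2025) and Garrigos et al. (2025).

## 2 Setup

We minimize $F(w)=\frac1N\sum_{k=1}^NF_k(w)$ over a Euclidean space, where $N\ge2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.1 The Federated Averaging Algorithm

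In round $r=0,\dots,R-1$, FedAvg updates the server model $w_r$ by

$$
w^k_{r,0}=w_r,\qquad w^k_{r,j+1}=w^k_{r,j}-\alpha_{r,j}\big(\nabla F_k(w^k_{r,j})+\xi^k_{r,j}\big),\qquad w_{r+1}=\sum_kq_{r,k}\,w^k_{r,E}.\tag{2}
$$

Here $0\le j<E$, the $\xi^k_{r,j}$ are gradient noises, and $q_r$ is a probability vector supported on the active devices. These devices are obtained from $K\le N$ uniform draws, with replacement (scheme I) or without (scheme II). The draws are independent across rounds and independent of the noise. Let $m_{r,k}$ be the number of times device $k$ is drawn in round $r$. The *standard weights* are $q_{r,k}=m_{r,k}/K$.

**Balanced weights.** The server keeps counters $c_{r+1,k}=c_{r,k}+q_{r,k}$. For $K\ge2$ and $\theta\in[0,1/8]$, it uses

$$
q_{r,k}=\frac{m_{r,k}}K\left(1+\frac{\theta}{K-1}\sum_{l=1}^Nm_{r,l}\,\operatorname{sgn}(c_{r,l}-c_{r,k})\right),\tag{3}
$$

with $\operatorname{sgn}0=0$. These weights sum to one by antisymmetry. They lie between $1-\theta$ and $1+\theta$ times the standard weights, and can be computed by sorting the active counters. The case $\theta=0$ means the standard weights, for which we also allow $K=1$.

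**Schedules.** A *stage* $\mathsf S(n,\eta,\theta)$ resets the counters to zero and runs $n$ rounds with learning rate $\eta/E$ and weights (3). A *cooldown* $\mathsf C(n,\eta,\theta)$ spends $n$ rounds on the stages

$$
\mathsf S(n_i,\,2^{-i}\eta,\,2^{-i/2}\theta),\qquad i=0,1,\dots,
$$

where $n_i$ is half of the rounds that remain, rounded up.

### 2.2 Assumptions

**Assumption 1 (Convexity and smoothness).** Each $F_k$ is convex with $L$-Lipschitz gradient, and $F$ has a minimizer $w^*$.

**Assumption 2 (Strong convexity).** The average $F$ is $\mu$-strongly convex.

**Assumption 3 (Bounded local variance).** Given the past, the noises $\xi^k_{r,j}$ are independent across devices, have mean zero, and have second moments at most $\sigma_k^2$. We write $\sigma^2=\frac1N\sum_k\sigma_k^2$.

We assume no bound on the gradients or on their dissimilarity. With $F^*=F(w^*)$, our results involve

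$$
\zeta^2=\frac1N\sum_k\|\nabla F_k(w^*)\|^2,\qquad \Delta=F(w_0)-F^*,\qquad B=\|w_0-w^*\|.
$$

**Unequal devices.** An objective $\sum_kp_kF_k$ reduces to this setting, with $\sigma^2$ and $\zeta^2$ defined as $p$-weighted means. Under uniform sampling, replace $F_k$ by $Np_kF_k$, as in Li et al. (2020). This multiplies $L$, $\sigma^2$ and $\zeta^2$ by at most $N\max_kp_k$. Under sampling with replacement with probabilities $p_k=n_k/M$, regard device $k$ as $n_k$ copies with independent local runs. The upper bounds then hold with $M$ in place of $N$. Those for $\theta=0$ do not involve $N$ at all.

## 3 Linear Speedup Analysis of Federated Averaging

This section states the upper bounds. They hold for both sampling schemes and are proved in Appendix C.

### 3.1 Strongly Convex and Smooth Objectives

Let $\eta_{\max}=1/(64L)$ and $\bar\eta=40/(\mu R)$. If $R\ge2560\kappa$, then $J=\lfloor\log_2(\eta_{\max}/\bar\eta)\rfloor\ge0$, and we use the following nonincreasing *step-decay schedule*:

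1. one stage with parameters $\eta_{\max}$ and $\theta$, taking all rounds not used below;
2. the stages $\mathsf S(\lceil2^{-j}R/10\rceil,\,2^j\bar\eta,\,\theta)$ for $j=J,J-1,\dots,0$;
3. the cooldown $\mathsf C(\lfloor R/2\rfloor,\bar\eta,\theta)$.

If $R<2560\kappa$, we set the learning rate to zero, since $w_0$ already satisfies the bound below. The schedule does not depend on $\sigma$, $\zeta$ or $\Delta$. Define

$$
\Psi=\underbrace{\frac{\sigma^2}{\mu KT}}_{\Psi_{\rm noise}}+\underbrace{\frac{\zeta^2}{\mu KR}\min\Big\{1,\frac{\kappa N}{KR}\Big\}}_{\Psi_{\rm part}}+\underbrace{\frac{\kappa(\zeta^2+\sigma^2/E)}{\mu R^2}}_{\Psi_{\rm drift}}.\tag{4}
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $2\le K\le N$. Run FedAvg with the step-decay schedule, taking $\theta=1/8$ if $R>\kappa N/K$ and $\theta=0$ otherwise. Then*

$$
\mathbb EF(w_R)-F^*\lesssim\Delta\,e^{-R/(400\kappa)}+\Psi .
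$$

*With the standard weights and any $1\le K\le N$, the same bound holds with the minimum in (4) replaced by $1$.*

**Proof sketch.** Split each $F_k$ into its linearization at $w^*$ and a nonnegative remainder. The remainders share the minimizer $w^*$, so slightly biased weights still make progress on them. The linear parts enter the server update through the accumulated weights. With the standard weights, the counters spread out like random walks, which produces the $1/R$ term. Under (3), their expected spread stays bounded for all time (Lemma 2). The linear parts then cause only a displacement of order $\eta\zeta\sqrt N/K$, which costs $L$ times its square. Finally, the cooldown transfers the guarantee from the best iterate to the last one.

**Linear speedup and communication complexity.** Once the exponential term is negligible, the error is $O(\sigma^2/(\mu KT))$ provided that

$$
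R\gtrsim\kappa K+\frac\zeta\sigma\sqrt{\kappa\,(K+N/K)\,T}.
$$

For fixed problem constants and $T\ge N$, this is $O(\sqrt{(K+N/K)T})$ rounds. Since $K+N/K\le N+1$, the $O(\sqrt{NT})$ rounds that Qu et al. obtain for full participation suffice for every $K\ge2$. When $K\ge\sqrt N$, we have $\Psi_{\rm part}\le\Psi_{\rm drift}$. The rate is then that of a fully participating system of $K$ devices.

**Comparison with related works.** If the bound $G$ in (1) holds at $w_0$ and $w^*$, and $\sigma\le G$, then $\zeta\le G$ and $\Delta\le G^2/(2\mu)$. The exponential term is then $O(\kappa^2G^2/(\mu R^2))$, and $\kappa\Psi$ is at most a constant times (1). So Theorem 1 is never worse than (1), even with the standard weights. With balanced weights, the participation term is smaller than that of Karimireddy et al. (2020) by the factor $KR/(\kappa N)$, which grows without bound.

### 3.2 Convex Smooth Objectives

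The same analysis applies without strong convexity. Define

$$
\Psi_0=\frac{\sigma B}{\sqrt{KT}}+\min\left\{\frac{\zeta B}{\sqrt{KR}},\Big(\frac{LB^4N\zeta^2}{K^2R^2}\Big)^{1/3}\right\}+\Big(\frac{LB^4(\zeta^2+\sigma^2/E)}{R^2}\Big)^{1/3}.
$$

**Theorem 2.** *Let Assumptions 1 and 3 hold and let $2\le K\le N$. For suitable $\eta\le1/(64L)$ and $\theta\in\{0,1/8\}$, FedAvg with the schedule $\mathsf C(R,\eta,\theta)$ satisfies*

$$
\mathbb EF(w_R)-F^*\lesssim\frac{LB^2}R+\Psi_0 .
$$

*The choice $\theta=0$ gives the first entry of the minimum, and $\theta=1/8$ gives the second.*

**Choice of $E$ and linear speedup.** For fixed problem constants, the rate $O(1/\sqrt{KT})$ holds with $O\big((KT)^{3/4}\sqrt{1+N/K^2}\big)$ rounds, so $E$ may grow like $T^{1/4}$. Under partial participation, Theorem 2 of Qu et al. needs $E=O(1)$ and concerns the best iterate.

## 4 Lower Bounds for Federated Averaging

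Call a run of (2) *admissible* if:

- the learning rates lie in $[0,1/L]$, and those within any one round differ by at most a factor of two;
- each $q_r$ is a probability vector with at most $K$ nonzero entries;
- the output is a convex combination $\hat w=\sum_{r=0}^R\lambda_rw_r$;
- these choices, which may be random and may depend on the objectives, are independent of the gradient noise.

This includes our algorithm, the schedule behind (1), and cyclic or reshuffled participation. Some restriction within a round is needed, because zero learning rates could otherwise reduce $E$ to one.

**Theorem 3.** *Let $1\le K\le N$, $E\ge2$, $4\le\kappa\le R$, $\sigma,\zeta\ge0$ and $\Delta>0$. There is a problem satisfying Assumptions 1–3, with variance at most $\sigma^2$, heterogeneity at most $\zeta^2$, and $F(w_0)-F^*=\frac\mu2\|w_0-w^*\|^2=\Delta$, on which every admissible run satisfies*

$$
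\mathbb EF(\hat w)-F^*\gtrsim\min\{\Delta,\Psi\}.
$$

**Tightness.** In this parameter range, the best worst-case error of FedAvg is therefore $\Theta(\Psi)$ whenever $\Delta e^{-R/(400\kappa)}\le\Psi\le\Delta$.

Theorem 2 is also tight when $E\ge2$ and $LB^2/R\le\Psi_0\le LB^2/4$. To see this, apply Theorem 3 with $\mu=\Psi_0/B^2$ and $\Delta=\Psi_0/2$. One of the three terms of $\Psi_0$ is at least $\Psi_0/3$, and the corresponding term of $\Psi$ is then at least $\Psi_0/27$.

**Comparison with related works.** Woodworth et al. (2020) and Glasgow et al. (2022) obtain lower bounds from differences in curvature, with a constant learning rate. Karimireddy et al. (2020) prove an $\Omega(1/R^2)$ bound under full participation that allows the rate to change between rounds. Cha et al. (2023) treat arbitrary orderings in shuffling SGD with a constant rate. Our construction is piecewise quadratic, like that of Glasgow et al. Its new feature is that every fluctuation in a high-curvature coordinate pushes one low-curvature coordinate in the same direction. Reducing the learning rate near the end cannot undo this displacement.

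The next statement records the standard variance obstruction. It shows that the bias in (3) is necessary.

**Proposition 1.** *Let $K\le N/2$. There is a quadratic problem with parameters $\mu,\zeta,\Delta$ on which every admissible run with deterministic $\alpha$ and $\lambda$, and with $\mathbb E[q_{r,k}\mid q_0,\dots,q_{r-1}]=1/N$, satisfies*

$$
\mathbb EF(\hat w)-F^*\gtrsim\min\Big\{\Delta,\frac{\zeta^2}{\mu KR}\Big\}.
$$

Thus the restriction $E=O(1)$ of Qu et al. is necessary for their weights. The condition $K\ge2$ in Theorem 1 is also necessary, since a single sampled device must receive weight one.

## 5 Concluding Remarks

We have determined how the worst-case error of FedAvg depends on noise, heterogeneity, conditioning and participation. Random sampling attains the optimal rate once the server balances the total weight given to each device.

Our schedules use the horizon $R$, whereas the schedule behind (1) does not. The absolute constants are large, and we have not tested the method numerically. We also do not treat the momentum and overparameterized results of Qu et al. Whether balanced weights can be combined with acceleration remains open.

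## Appendix A. Additional Notation and Bounds for Sampling Schemes

Put $h_k=\nabla F_k(w^*)$, so that $\sum_kh_k=0$, and define

$$
f_k(w)=F_k(w)-F_k(w^*)-\langle h_k,w-w^*\rangle\ge0,\qquad f=\frac1N\sum_kf_k=F-F^*.
$$

We write $\mathbb E_r$ for expectation given everything before round $r$. For the analysis, all $N$ devices perform the local steps. Given the past, their trajectories in round $r$ are independent of $q_r$. Within a stage, we number the rounds from zero.

**Lemma 1 (Moments of the weights).** *Let $N'=N$ in scheme I and $N'=N-1$ in scheme II. Omitting the round index,*

$$
\mathbb E_rq_k=\frac1N+\frac\theta{NN'}\sum_l\operatorname{sgn}(c_l-c_k)\in\Big[\frac{1-\theta}N,\frac{1+\theta}N\Big],
$$

$$
\mathbb E_rq_k^2\le\frac3{KN},\qquad \mathbb E\big[m_k^2e^{m_k/4}\big]\le\frac{7K}N,\qquad \mathbb E\Big\|\sum_k\frac{m_k}Kh_k\Big\|^2\le\frac{\zeta^2}K .
$$

*Proof.* We have $\mathbb Em_k=K/N$, $\mathbb Em_k^2\le2K/N$, and $\mathbb Em_km_l=K(K-1)/(NN')$ for $k\ne l$. Together with $q_k\le\frac98m_k/K$, these give the first two claims.

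For integers $m\ge0$, we have $m^2e^{m/4}\le3^m-1$. Indeed, this holds for $m\le2$, and from $m=2$ onward the left side grows by a factor less than $3$ at each step. In both schemes $\mathbb E3^{m_k}\le e^{2K/N}\le1+7K/N$, which gives the third claim. The last claim is the variance bound for a sample mean. ∎

**Lemma 2 (Bounded imbalance).** *In a stage with $0<\theta\le1/8$, let $D_{r,k}=c_{r,k}-r/N$. With $C_0=144^2$, for every $r$,*

$$
\mathbb E\Big\|\sum_kD_{r,k}h_k\Big\|^2\le\frac{C_0N\zeta^2}{\theta^2K^2}.
$$

*Proof.* Note that $\sum_kD_{r,k}=0$. Set

$$
a=\frac{\theta K}{72},\qquad \Gamma_r=\sum_k\cosh(aD_{r,k}),\qquad s_k=\sinh(aD_{r,k}).
$$

*Step 1: a deterministic inequality.* For all $x$ and all $x_0\ne0$,

$$
|\sinh x-\sinh x_0|\ge\frac{\sinh x_0}{2x_0}\,|x-x_0|.
$$

By symmetry, take $x_0>0$. For $x\ge0$, the inequality follows from the convexity of $\sinh$ on $[0,\infty)$. For $-x_0\le x<0$, the left side is at least $\sinh x_0$, while $|x-x_0|\le2x_0$. For $x<-x_0$, use $\sinh|x|\ge|x|\sinh(x_0)/x_0$.

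Take $x_0=aD_{r,l}$ and sum over $x=aD_{r,k}$. Since $\sum_k|aD_{r,k}-x_0|\ge N|x_0|$, we obtain $\sum_k|s_k-s_l|\ge N|s_l|/2$. This also holds trivially when $x_0=0$. Hence $\sum_k|s_k|\le3\sum_k|s_k-s_l|$ for each $l$. Using $|\sinh x|\ge\cosh x-1$ gives

$$
\sum_{k,l}|s_k-s_l|\ge\frac N3(\Gamma_r-N).\tag{5}
$$

*Step 2: the potential stays bounded.* Let $\tau_k=q_{r,k}-1/N$, the increment of $D_{r,k}$. The $s_k$ are ordered like the counters, so Lemma 1 and (5) give

$$
\sum_ks_k\,\mathbb E_r\tau_k=-\frac\theta{2NN'}\sum_{k,l}|s_k-s_l|\le-\frac\theta{6N}(\Gamma_r-N).
$$

Also $|\tau_k|\le\max\{q_{r,k},1/N\}$, $aq_{r,k}\le m_{r,k}/4$ and $a/N\le1/4$. Therefore

$$
\mathbb E_r\big[\tau_k^2e^{a|\tau_k|}\big]\le\Big(\frac98\Big)^2\frac7{KN}+\frac{e^{1/4}}{N^2}\le\frac{12}{KN}.
$$

Taylor's theorem gives $\cosh(x+y)\le\cosh x+y\sinh x+\frac12y^2e^{|y|}\cosh x$. It follows that

$$
\mathbb E_r\Gamma_{r+1}\le\Gamma_r-\frac{a\theta}{6N}(\Gamma_r-N)+\frac{6a^2}{KN}\Gamma_r=\Gamma_r-\frac{a\theta}{12N}(\Gamma_r-2N).
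$$

Since $\Gamma_0=N$ and $a\theta/(12N)<1$, induction gives $\mathbb E\Gamma_r\le2N$. From $\cosh x\ge1+x^2/2$, we conclude that $\mathbb E\|D_r\|^2\le2N/a^2$.

*Step 3: symmetry.* The sampling and the rule (3) are invariant under relabeling the devices, so the coordinates of $D_r$ are exchangeable. They sum to zero, so $\mathbb ED_{r,k}D_{r,l}=-\mathbb ED_{r,1}^2/(N-1)$ for $k\ne l$. Using $\sum_kh_k=0$,

$$
\mathbb E\Big\|\sum_kD_{r,k}h_k\Big\|^2=\frac N{N-1}\,\zeta^2\,\mathbb E\|D_r\|^2\le\frac{4N\zeta^2}{a^2}.\qquad∎
$$

## Appendix B. Technical Lemmas

**Lemma 3.** *Let $g\ge0$ be convex and $L$-smooth. For all $y,z,u$ and $0<\lambda\le1$:*

*(a)* $\langle\nabla g(y),z-u\rangle\ge g(z)-g(u)-\frac L2\|y-z\|^2$;

*(b)* $\|\nabla g(y)\|^2\le4Lg(z)+2L^2\|y-z\|^2$;

*(c)* $g(y)\le(1+\lambda)g(z)+\frac L\lambda\|y-z\|^2$.

*Proof.* For (a), expand around $y$, bounding $g(z)$ above by smoothness and $g(u)$ below by convexity. Part (b) follows from $\|\nabla g(z)\|^2\le2Lg(z)$. The same inequality gives $g(y)\le g(z)+\sqrt{2Lg(z)}\,\|y-z\|+\frac L2\|y-z\|^2$, and Young's inequality gives (c). ∎

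## Appendix C. Proof of Convergence Results

We state three key lemmas, deduce the theorems, and then prove the lemmas. Throughout, Assumptions 1 and 3 hold, $0<\eta\le1/(64L)$ and $0\le\theta\le1/8$. Put $\varepsilon=\theta+5L\eta\le1/4$ and

$$
\rho=\rho(\eta,\theta)=\frac{3\eta\sigma^2}{KE}+3L\eta^2\Big(\zeta^2+\frac{\sigma^2}E\Big)+\begin{cases}\eta\zeta^2/K,&\theta=0,\\[2pt]3C_0L\eta^2N\zeta^2/(\theta^3K^2),&\theta>0.\end{cases}
$$

Within a stage, define the shifted iterates $z_r=w_r+\delta_r$, where $\delta_r=\eta\sum_kD_{r,k}h_k$ if $\theta>0$, and $\delta_r=0$ if $\theta=0$. Then $z_0=w_0$. By Lemma 2, $3L\,\mathbb E\|\delta_r\|^2$ is at most $\theta$ times the last term of $\rho$. In particular,

$$
3L\,\mathbb E\|\delta_r\|^2\le\theta\rho.\tag{6}
$$

The starting point of a stage may be random. All starting points and comparison vectors below are square integrable.

**Lemma 4 (One round of progress).** *If $u$ is determined before round $r$, then*

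$$
\mathbb E\|z_{r+1}-u\|^2\le\mathbb E\|z_r-u\|^2-2\eta\big[(1-\varepsilon)\mathbb Ef(z_r)-(1+\varepsilon)\mathbb Ef(u)-\rho\big].
$$

**Lemma 5 (One stage).** *Let $\mathsf S(n,\eta,\theta)$ lead from $w_0$ to $w_n$, and put $\phi=\min_{0\le r<n}\mathbb Ef(z_r)$.*

*(a) For every $u$ determined before the stage,*

$$
(1-\varepsilon)\phi\le(1+\varepsilon)\mathbb Ef(u)+\frac{\mathbb E\|w_0-u\|^2}{2\eta n}+\rho .
$$

*(b) There is a vector $u^+$, determined by the end of the stage, such that*

$$
\mathbb Ef(u^+)\le(1+\varepsilon)\phi+\rho,\qquad\mathbb E\|w_n-u^+\|^2\le2\eta n(2\varepsilon\phi+\rho).
$$

*(c) Under Assumption 2,* $\ \mathbb E\|w_n-w^*\|^2\le2e^{-3\mu\eta n/4}\,\mathbb E\|w_0-w^*\|^2+6\rho/\mu$.

**Lemma 6 (Cooldown).** *If $\mathsf C(n,\eta,\theta)$ leads from $w_0$ to $w_n$, then*

$$
\mathbb Ef(w_n)\lesssim\frac{\mathbb E\|w_0-w^*\|^2}{\eta n}+\rho(\eta,\theta).
$$

### C.1 Strongly Convex Smooth Objectives

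*Proof of Theorem 1.* We may assume $R\ge2560\kappa$. For $j\le J$, we have $2^{-j}R/10=4/(\mu2^j\bar\eta)\ge256$. The second part of the schedule therefore takes at most $\frac54\sum_j2^{-j}R/10\le R/4$ rounds, and the first part takes at least $R/4$.

In Lemma 5(c), the first stage has factor at most $2e^{-3R/(1024\kappa)}\le2e^{-R/(400\kappa)}$. Each stage of the second part has factor at most $2e^{-3}\le1/8$. Write $\bar\rho=\rho(\bar\eta,\theta)$. Then $\rho(2^j\bar\eta,\theta)\le4^j\bar\rho$ and $\rho(\eta_{\max},\theta)\le4^{J+1}\bar\rho$. The model $w'$ entering the cooldown thus satisfies

$$
\mathbb E\|w'-w^*\|^2\le2e^{-R/(400\kappa)}B^2+\frac{6\bar\rho}\mu\sum_{j=0}^{J+1}8^{-j}4^j\le2e^{-R/(400\kappa)}B^2+\frac{12\bar\rho}\mu .
$$

Since $\bar\eta\lfloor R/2\rfloor\ge1/\mu$ and $\mu B^2\le2\Delta$, Lemma 6 gives $\mathbb Ef(w_R)\lesssim\Delta e^{-R/(400\kappa)}+\bar\rho$.

The first two terms of $\bar\rho$ are constant multiples of $\Psi_{\rm noise}$ and $\Psi_{\rm drift}$. The last is a constant multiple of $\zeta^2/(\mu KR)$ when $\theta=0$, and of $\kappa N\zeta^2/(\mu K^2R^2)$ when $\theta=1/8$. This proves both claims. ∎

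### C.2 Convex Smooth Objectives

*Proof of Theorem 2.* If $B=0$, take $\eta=0$. Otherwise fix $\theta$, write $\rho(\eta,\theta)=a_1\eta+a_2\eta^2$, and choose

$$
\eta=\min\Big\{\frac1{64L},\Big(\frac{B^2}{a_1R}\Big)^{1/2},\Big(\frac{B^2}{a_2R}\Big)^{1/3}\Big\}.
$$

Lemma 6 gives $\mathbb Ef(w_R)\lesssim LB^2/R+(a_1B^2/R)^{1/2}+(a_2B^4/R^2)^{1/3}$. Substituting $a_1$ and $a_2$ for $\theta=0$ and for $\theta=1/8$ gives the two bounds. ∎

### C.3 Deferred Proofs of Key Lemmas

*Proof of Lemma 4.* Write $z=z_r$ and omit the round index elsewhere. If $\theta>0$, then $\delta_{r+1}-\delta_r=\eta\sum_kq_kh_k$, which cancels the linear parts of the update (2). In both cases, $z_{r+1}=z-\eta(X+Y)$, where

$$
X=\frac1E\sum_{k,j}q_k\nabla f_k(w_j^k),\qquad Y=\frac1E\sum_{k,j}q_k\xi_j^k+\mathbf 1_{\{\theta=0\}}\sum_kq_kh_k .
$$

Given the past and $q$, the noises are centered and mutually orthogonal. By Lemma 1,

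$$
\mathbb E_rY=0,\qquad\mathbb E_r\|Y\|^2\le V:=\frac{3\sigma^2}{KE}+\mathbf 1_{\{\theta=0\}}\frac{\zeta^2}K .
$$

Define

$$
\Lambda=\frac1{NE}\sum_{k,j}\mathbb E_r\|w_j^k-z\|^2,\qquad Q=\frac1{NE}\sum_{k,j}\mathbb E_r\|\nabla f_k(w_j^k)\|^2 .
$$

Lemma 3(b) gives $Q\le4Lf(z)+2L^2\Lambda$. From

$$
w_j^k-z=-\delta_r-\frac\eta E\sum_{i<j}\big(\nabla f_k(w_i^k)+h_k+\xi_i^k\big)
$$

we obtain $\Lambda\le4\|\delta_r\|^2+4\eta^2(Q+\zeta^2+\sigma^2/E)$. Since $8L^2\eta^2\le1/5$, these two bounds imply

$$
\Lambda\le5\big[\|\delta_r\|^2+4L\eta^2f(z)+\eta^2(\zeta^2+\sigma^2/E)\big].\tag{7}
$$

The weights are conditionally independent of the trajectories, and each $f_k$ is nonnegative. Lemmas 1 and 3(a) therefore give

$$
\mathbb E_r\langle X,z-u\rangle\ge(1-\theta)f(z)-(1+\theta)f(u)-\tfrac9{16}L\Lambda .
$$

Jensen's inequality gives $\mathbb E_r\|X\|^2\le\frac98Q$. Expanding the square and using $\|X+Y\|^2\le2\|X\|^2+2\|Y\|^2$,

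$$
\begin{aligned}
\mathbb E_r\|z_{r+1}-u\|^2\le{}&\|z-u\|^2-2\eta(1-\theta)f(z)+2\eta(1+\theta)f(u)\\
&+9L\eta^2f(z)+\tfrac98L\eta(1+4L\eta)\Lambda+2\eta^2V .
\end{aligned}
$$

The coefficient of $\Lambda$ is at most $\frac65L\eta$. By (7) and $24L\eta\le1$, the second line is at most

$$
10L\eta^2f(z)+2\eta\big[3L\|\delta_r\|^2+3L\eta^2(\zeta^2+\sigma^2/E)+\eta V\big].
$$

By Lemma 2, the bracket has expectation at most $\rho$. ∎

*Proof of Lemma 5.* For (a), sum Lemma 4 over $0\le r<n$.

For (b), let $s$ be a deterministic index with $\mathbb Ef(z_s)=\phi$, and set $u^+=z_s-\delta_n$. Then $w_n-u^+=z_n-z_s$. Sum Lemma 4 over $s\le r<n$ with $u=z_s$. Each bracket is at least $-2\varepsilon\phi-\rho$, which gives the distance bound. The bound on $\mathbb Ef(u^+)$ is immediate if $\theta=0$. Otherwise it follows from (6) and Lemma 3(c) with $\lambda=\theta$.

For (c), take $u=w^*$ and use $f(z)\ge\frac\mu2\|z-w^*\|^2$ to get

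$$
\mathbb E\|z_{r+1}-w^*\|^2\le(1-\tfrac34\mu\eta)\,\mathbb E\|z_r-w^*\|^2+2\eta\rho .
$$

Hence $\mathbb E\|z_n-w^*\|^2\le e^{-3\mu\eta n/4}\mathbb E\|w_0-w^*\|^2+8\rho/(3\mu)$. Finally, $\|w_n-w^*\|^2\le2\|z_n-w^*\|^2+2\|\delta_n\|^2$, and $\mathbb E\|\delta_n\|^2\le\rho/(3\mu)$ by (6). ∎

*Proof of Lemma 6.* Index the stages and their quantities by $i=0,\dots,I$. We have $n_0\ge n/2$ and $n_I=1$. If $m\ge1$ rounds remain after stage $i-1$, then $n_{i-1}\le m+1\le3n_i$. Thus $\eta_{i-1}n_{i-1}\le6\eta_in_i$. The sequences $\varepsilon_i$ and $\rho_i$ are nonincreasing, with

$$
\varepsilon_i\le2^{-i/2}/4,\qquad\rho_i\le2^{-i/2}\rho_0.\tag{8}
$$

Lemma 5(a) with $u=w^*$ gives $\phi_0\le\frac43\big(\mathbb E\|w_0-w^*\|^2/(\eta n)+\rho_0\big)$.

For $i\ge1$, apply Lemma 5(a) with the vector $u^+$ of stage $i-1$. Writing $\varepsilon=\varepsilon_{i-1}$ and $\rho=\rho_{i-1}$,

$$
(1-\varepsilon)\phi_i\le(1+\varepsilon)\big((1+\varepsilon)\phi_{i-1}+\rho\big)+6(2\varepsilon\phi_{i-1}+\rho)+\rho .
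$$

As $\varepsilon\le1/4$, this implies $\phi_i\le(1+21\varepsilon_{i-1})\phi_{i-1}+11\rho_{i-1}$. By (8), $\prod_i(1+21\varepsilon_i)\lesssim1$ and $\sum_i\rho_i\le4\rho_0$. Hence $\phi_I\lesssim\phi_0+\rho_0$.

The last stage has one round. For its vector $u^+$, Lemmas 3(c) and 5(b) give

$$
\mathbb Ef(w_n)\le2\,\mathbb Ef(u^+)+L\,\mathbb E\|w_n-u^+\|^2\le3(\phi_I+\rho_I).\qquad∎
$$

## Appendix D. Proof of Lower Bounds

Index the local steps by $t=rE+j$, and write $r(t)=\lfloor t/E\rfloor$. The problems below depend only on the parameters of the theorem. For Theorem 3, we may therefore condition on $\alpha$, $q$ and $\lambda$ and treat them as deterministic.

In every problem, each $F_k$ is $\mu$-strongly convex, $w^*=0$ and $F^*=0$. There is a noiseless coordinate $v$ that enters each $F_k$ as $\frac\mu2v^2$ and starts at $v_0=\sqrt{2\Delta/\mu}$. All other coordinates start at zero. Where noise is present, it consists of independent uniform signs times $\sigma$, in one coordinate.

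### D.1 A Quadratic Problem

Take $y\in\mathbb R^N$, $h_k=\zeta(e_k-\mathbf 1/N)$, and

$$
F_k(v,x,y)=\tfrac\mu2(v^2+x^2+\|y\|^2)+\langle h_k,y\rangle,
$$

with noise in the scalar coordinate $x$. If a probability vector $p$ has at most $M\le N/2$ nonzero entries, then

$$
\Big\|\sum_kp_kh_k\Big\|^2=\zeta^2\Big(\|p\|^2-\frac1N\Big)\ge\frac{\zeta^2}{2M}.\tag{9}
$$

Put $\omega_t=\sum_{r:\,rE>t}\lambda_r\,\mu\alpha_t\prod_{t<s<rE}(1-\mu\alpha_s)\ge0$ and $\omega=\sum_t\omega_t$. Unrolling (2) gives

$$
\hat v=(1-\omega)v_0,\qquad\hat x=-\frac1\mu\sum_{t,k}\omega_tq_{r(t),k}\,\xi_t^k,\qquad\hat y=-\frac1\mu\sum_{t,k}\omega_tq_{r(t),k}\,h_k .
$$

If $\omega\le1/2$, the error is at least $\Delta/4$. Suppose that $\omega>1/2$. Since $\|q_r\|^2\ge1/K$ and $\sum_t\omega_t^2\ge1/(4T)$, we have $\mathbb E\hat x^2\ge\sigma^2/(4\mu^2KT)$. If $KR\le N/2$, then (9) with $M=KR$ also gives $\|\hat y\|^2\ge\zeta^2/(8\mu^2KR)$.

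The error is therefore $\gtrsim\min\{\Delta,\Psi_{\rm noise}\}$ in all cases, and $\gtrsim\min\{\Delta,\Psi_{\rm part}\}$ when $KR\le N/2$.

*Proof of Proposition 1.* Use the same problem, without conditioning on $q$. The $\omega_t$ are deterministic, and we may again assume $\omega>1/2$. The vectors $\sum_kq_{r,k}h_k$ are martingale differences. By (9), their squared norms are at least $\zeta^2/(2K)$. Thus

$$
\mathbb E\|\hat y\|^2\ge\frac{\zeta^2}{2\mu^2K}\sum_r\Big(\sum_{t:\,r(t)=r}\omega_t\Big)^2\ge\frac{\zeta^2}{8\mu^2KR}.\qquad∎
$$

### D.2 A Piecewise Quadratic Problem

We first show that a coordinate subject to a persistent force cannot stay close to zero. For $\ell>0$, let $\chi(A)=A^2/(1+\ell A)$. This function is convex and increasing on $[0,\infty)$, with $\chi(0)=0$. Hence, for at most $P$ nonnegative numbers $A_i$ with sum at least $S$,

$$
\sum_i\chi(A_i)\ge P\chi(S/P)=\frac{S^2}{P+\ell S}.\tag{10}
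$$

**Lemma 7.** *Let $\alpha_0,\dots,\alpha_{n-1}\in[0,2A/3]$ have sum $A$, and let $\beta\ge0$. Suppose that real random variables $y_t,Y_t,b_t$ satisfy, for all $0\le t<t'<n$,*

$$
|y_{t+1}-y_t+\alpha_tb_t|\le2\ell\alpha_tY_t,\qquad\mathbb E\Big|\sum_{s=t}^{t'-1}\alpha_sb_s\Big|\ge\beta\sum_{s=t}^{t'-1}\alpha_s,
$$

*and that $|y_t|\le Y_t$ for all $0\le t<n$. Then $U:=\sum_t\alpha_t\mathbb EY_t\ge\beta\chi(A)/100$.*

*Proof.* Assume $A>0$ and put $a_t=\sum_{s<t}\alpha_s$. Telescoping gives

$$
\beta(a_{t'}-a_t)\le\mathbb EY_t+\mathbb EY_{t'}+2\ell U\qquad(t<t').
$$

The first index $u$ with $a_u\ge A/6$ satisfies $a_u\le5A/6$. Multiply by $\alpha_t\alpha_{t'}$ and sum over $t<u\le t'$. Since $\sum_{t<u}\alpha_t(a_u-a_t)\ge a_u^2/2$, the left side is at least $\beta a_u^2(A-a_u)/2\ge5\beta A^3/432$. The right side is at most $AU+\ell A^2U/2$. ∎

**The construction.** For $m\ge1$ and $\mu\le\ell\le L/3$, put $\gamma=\sqrt{\mu/(m\ell)}$. With $y\in\mathbb R^m$, define

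$$
H(v,x,y)=\frac\mu2(v^2+x^2+\|y\|^2)+\frac\ell2\sum_{i=1}^m\big[(y_i-\gamma x)_+^2+(-y_i-\gamma x)_+^2\big].
$$

Let $F_k=H+\langle h_k,y\rangle$, where $\sum_kh_k=0$. Noise, if any, acts only on $y$.

The function $H$ is continuously differentiable and $\mu$-strongly convex. On each quadratic piece, its Hessian is at most $\operatorname{diag}(\mu,3\mu,(\mu+2\ell)I_m)$, so $H$ is $L$-smooth. For $x\ge0$,

$$
\partial_xH=\mu x-\ell\gamma\sum_i(|y_i|-\gamma x)_+\le\min\{\mu x,\;2\mu x-\ell\gamma\|y\|_1\},\qquad|\partial_{y_i}H|\le2\ell|y_i|.\tag{11}
$$

In particular, all local and server iterates have $x\ge0$. Define

$$
\bar x_t=\sum_kq_{r(t),k}\,x_t^k,\qquad\bar y_{t,i}=\sum_kq_{r(t),k}\,y_{t,i}^k,\qquad Y_{t,i}=\sum_kq_{r(t),k}\,|y_{t,i}^k|.
$$

At a round boundary, the averages at the end of one round and at the start of the next both equal the server model. We also define $\bar x_T$ by the final server model. By (11), for every $t<T$,

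$$
\bar x_{t+1}\ge(1-2\mu\alpha_t)\bar x_t+\ell\gamma\,\alpha_t\sum_iY_{t,i}.\tag{12}
$$

**The final window.** Fix $r\le R$, and let $v_r,x_r$ be the coordinates of the server model $w_r$. We use $\mu\alpha_t\le1/4$ and the inequality $1-s\ge4^{-s}$ on $[0,1/2]$. If $\sum_{t<rE}\alpha_t<1/\mu$, then $v_r\ge v_0/4$.

Otherwise, call the sum of the learning rates over a set of steps its *length*. Let $W$ be the smallest suffix of $\{0,\dots,rE-1\}$ with length at least $1/\mu$. If it begins with the last step of a round, add the preceding step. The length of $W$ is at most $1/\mu+2/L\le3/(2\mu)$, so (12) gives

$$
\mathbb Ex_r\ge4^{-3}\sqrt{\ell\mu/m}\;Z,\qquad Z:=\sum_{t\in W}\alpha_t\sum_i\mathbb EY_{t,i}.\tag{13}
$$

The rounds cut $W$ into at most $R$ *blocks*, each with at least two steps. Within a block, the learning rates differ by at most a factor of two. Hence, in any union of consecutive blocks, each learning rate is at most $2/3$ of the length, as Lemma 7 requires. We now bound $Z$ for two choices of the parameters.

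**The drift term.** Take $m=1$ and $\ell=L/3$, with noise on $y$. Choose scalars $h_k$ with sum zero and $\zeta/2\le|h_k|\le\zeta$. For example, use pairs $(\zeta,-\zeta)$ and, if $N$ is odd, one triple $(\zeta,-\zeta/2,-\zeta/2)$.

Apply Lemma 7 to one device on one block, with $y_t=y_t^k$, $Y_t=|y_t^k|$ and $b_t=h_k+\xi_t^k$. The increment condition follows from (11). For a weighted sum $\Xi$ of independent signs and a constant $c$, symmetry and Khintchine's inequality give

$$
\mathbb E|c+\Xi|\ge\max\{|c|,\mathbb E|\Xi|\},\qquad\mathbb E|\Xi|\ge\sqrt{\mathbb E\Xi^2/3}.
$$

A block has at most $E$ steps, so by Cauchy–Schwarz we may take $\beta=\max\{\zeta/2,\sigma/\sqrt{3E}\}$. Average over the devices with the weights of that round, sum over the blocks, and use (10) and $\kappa\le R$. This gives

$$
Z\ge\frac\beta{100}\cdot\frac{\mu^{-2}}{R+\kappa/3}\gtrsim\frac\beta{\mu^2R}.
$$

By (13), $\mu(\mathbb Ex_r)^2\gtrsim\kappa\beta^2/(\mu R^2)\gtrsim\Psi_{\rm drift}$.

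**The participation term.** Suppose that $K\le N/2\le KR$, and put $P=KR+N\le3KR$. Take no noise, and

$$
m=N,\qquad h_k=\zeta(e_k-\mathbf 1/N),\qquad\ell=\min\{L/3,\;\mu P/N\}.
$$

For each device $i$, consider the maximal runs of consecutive blocks in which it has weight zero. On such a run, every device with positive weight has $h_{k,i}=-\zeta/N$. By (11), Lemma 7 applies to $\bar y_{t,i}$ and $Y_{t,i}$, with $b_t=-\zeta/N$ and $\beta=\zeta/N$.

A device with positive weight in $n$ blocks has at most $n+1$ runs, so there are at most $P$ runs in all. Each block belongs to runs of at least $N-K$ devices, so the lengths of the runs add up to at least $N/(2\mu)$. By (10),

$$
Z\ge\frac\zeta{100N}\cdot\frac{N^2/(4\mu^2)}{P+\ell N/(2\mu)}\ge\frac{\zeta N}{600\mu^2P}.
$$

By (13),

$$
\mu x_r^2\gtrsim\frac{\ell N\zeta^2}{\mu^2P^2}=\frac{\zeta^2}{\mu P}\min\Big\{1,\frac{\kappa N}{3P}\Big\}\gtrsim\Psi_{\rm part}.
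$$

### D.3 Completing the Proof

*Proof of Theorem 3.* Take either problem of Section D.2, and let $\Psi'$ be the corresponding term, $\Psi_{\rm drift}$ or $\Psi_{\rm part}$. Since $v_r,x_r\ge0$, the two cases for the window show that, for every $r\le R$,

$$
v_r+\mathbb Ex_r\gtrsim\sqrt{\min\{\Delta,\Psi'\}/\mu}.
$$

This inequality passes to convex combinations. Therefore

$$
\mathbb EF(\hat w)\ge\tfrac\mu2(\hat v^2+\mathbb E\hat x^2)\ge\tfrac\mu4(\hat v+\mathbb E\hat x)^2\gtrsim\min\{\Delta,\Psi'\}.
$$

Section D.1 gives the same conclusion for $\Psi_{\rm noise}$, and for $\Psi_{\rm part}$ when $KR\le N/2$. The only remaining case is $\Psi_{\rm part}$ with $K>N/2$. There $N/K^2\le2$, so $\Psi_{\rm part}\le2\Psi_{\rm drift}$ and the drift problem suffices. Choosing the problem for the largest of the three terms in (4) proves the theorem. ∎

## References

- Attia, A., Schliserman, M., Sherman, U., and Koren, T. (2025). Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint.
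- Cha, J., Lee, J., and Yun, C. (2023). Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*.
- Cho, Y. J., Sharma, P., Joshi, G., Xu, Z., Kale, S., and Zhang, T. (2023). On the convergence of federated averaging with cyclic client participation. *ICML*.
- Garrigos, G., Cortild, D., Ketels, L., and Peypouquet, J. (2025). Last-iterate complexity of SGD for convex and smooth stochastic problems. Preprint.
- Glasgow, M., Yuan, H., and Ma, T. (2022). Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*. arXiv:2111.03741.
- Hazan, E., and Kale, S. (2014). Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15.
- Jain, P., Nagaraj, D., and Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.
- Jhunjhunwala, D., Sharma, P., Nagarkatti, A., and Joshi, G. (2022). FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*. arXiv:2207.14130.
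- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*. arXiv:1910.06378.
- Khaled, A., Mishchenko, K., and Richtárik, P. (2020). Tighter theory for local SGD on identical and heterogeneous data. *AISTATS*.
- Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- Li, X., Huang, K., Yang, W., Wang, S., and Zhang, Z. (2020). On the convergence of FedAvg on non-IID data. *ICLR*.
- Liu, Z., and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- Malinovsky, G., Horváth, S., Burlachenko, K., and Richtárik, P. (2023). Federated learning with regularized client participation. arXiv:2302.03662.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
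- Mishchenko, K., Khaled, A., and Richtárik, P. (2020). Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.
- Patel, K. K., Glasgow, M., Zindari, A., Wang, L., Stich, S. U., Cheng, Z., Joshi, N., and Srebro, N. (2024). The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. *COLT*. arXiv:2405.11667.
- Patel, K. K., Islamov, R., Stich, S. U., Lucchi, A., Gorbunov, E., and Wang, L. (2026). What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
- Peres, Y., Talwar, K., and Wieder, U. (2015). Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms*, 47.
- Qu, Z., Lin, K., Li, Z., Zhou, J., and Zhou, Z. (2023). A unified linear speedup analysis of federated averaging and Nesterov FedAvg. *JAIR*, 78:1143–1200. arXiv:2007.05690.
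- Shamir, O., and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.
- Wang, S., and Ji, M. (2022). A unified analysis of federated learning with arbitrary client participation. *NeurIPS*.
- Wang, S., and Ji, M. (2024). A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*. arXiv:2306.03401.
- Wang, Z., Huang, K., Johansson, K. H., and Pu, S. (2026). On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.
- Woodworth, B., Patel, K. K., and Srebro, N. (2020). Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*.
- Xiang, M., Ioannidis, S., Yeh, E., Joe-Wong, C., and Su, L. (2024). Efficient federated learning against heterogeneous and non-stationary client unavailability. *NeurIPS*. arXiv:2409.17446.
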